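\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ser}{\K^\ell\langle\langle X\rangle\rangle}
\newcommand{\LC}{\K^\ell_{LC}\langle\langle X\rangle\rangle}
\newcommand{\Rn}{\mathcal{R}_n}
\newcommand{\Sys}{\mathrm{Sys}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
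\DeclareMathOperator{\CT}{CT}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\im}{im}

\begin{document}

\title[Continuity of minimal realization]{Continuity of Minimal Realization and the Space of Nonlinear Systems of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Chen-Fliess series estimated from data must often be converted into a state space model before it can be used for design. The continuity of this conversion is studied for germs of analytic control affine systems of fixed order, using the Silva topology on locally convergent generating series. Near every series of Lie rank $n$, an explicit residue formula is shown to define an analytic map from series of arbitrary rank to $n$-dimensional systems. It returns a minimal realization whenever the rank is $n$. The series of Lie rank $n$ form an analytic submanifold, and its weak homotopy type is determined. It follows that every continuous family of real series of Lie rank $n$ over a finite complex of dimension $k$ has a continuous realization with $n+k$ states. For $n\geq 2$ this number is optimal. In contrast with the linear theory, the series of Lie rank $n\geq 2$ cannot be covered by finitely many open sets which carry continuous realizations, however many states are allowed.
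\end{abstract}

\maketitle

\noindent\textbf{MSC2020}: 93B15 (primary), 93C10, 93B10, 93B20, 46A13, 58B05, 55R40
\smallskip

\noindent\textbf{Keywords}: nonlinear control systems, Chen-Fliess series, Lie rank, minimal realization, Silva space, moduli space, canonical form

\tableofcontents

\section{Introduction}

The local behavior of a nonlinear input-output system can be encoded in a formal power series $c$ in noncommuting letters. Its coefficients weight the iterated integrals of the input in the \emph{Chen-Fliess series} $F_c$ \cite{Fli81}. In adaptive control and learning these coefficients come from data, so the operations performed on $c$ ought to be continuous. Dahmen, Gray and Schmeding \cite{DGS} introduced the Silva topology on the space $\LC$ of locally convergent series for this purpose and studied the dependence of $F_c$ on $c$. Gray, Palmstr{\o}m and Schmeding \cite{GPS} then showed that the products which describe system interconnections are analytic in this topology. One basic operation is not covered by these results. Most design methods start from a state space model
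\begin{equation}\label{eq:system}
\dot z=g_0(z)+\sum_{i=1}^m g_i(z)u_i,\quad z(0)=0,\quad y=h(z),
\end{equation}
so the estimated series has to be \emph{realized}. If the estimates converge, can the models be made to converge as well?

For linear systems this question led to a geometric theory. The algorithm of Ho and Kalman \cite{HoK} computes a minimal realization from the Hankel matrix. Hazewinkel and Kalman \cite{HK,Haz} showed that the systems of order $n$ form a manifold which is covered by finitely many local canonical forms, and that a global continuous canonical form exists precisely when a certain vector bundle is trivial. This is so if there is only one input or only one output. Brockett \cite{Bro} found that the real scalar systems of order $n$ fall into $n+1$ connected components, and Segal \cite{Seg} determined the stable topology of such spaces. Later work treats bilinear systems \cite{Son} and the relation to infinite Grassmannians \cite{LBR}. For a fixed order, all of these are quotients of finite-dimensional spaces by $\GL_n$.

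For analytic systems \eqref{eq:system} the order is the \emph{Lie rank} of $c$. A locally convergent series has an analytic realization if and only if its Lie rank is finite, and a minimal realization is unique up to a change of coordinates. This theorem goes back to Fliess \cite{Fli83}. See Reutenauer \cite{Reu} for the algebraic part and Sussmann \cite{Sus} and Jakubczyk \cite{Jak} for convergence. Recently Beauchard, Le Borgne and Marbach \cite{BLM} revisited it by way of a convergence criterion for realizations of Lie subalgebras. These results concern one series at a time, and its Lie rank must be finite. An estimate will in general have infinite Lie rank. No nonlinear counterpart of the geometric theory appears to be available. Both the space of models and the group of coordinate changes are now infinite-dimensional, and the usual inverse function theorem does not apply to them.

The aim of this paper is to establish such a theory for germs of analytic systems \eqref{eq:system} with $m\geq1$ inputs and $\ell\geq1$ outputs. Let $\Rn\subset\LC$ be the set of series of Lie rank $n\geq1$. It is first shown that realization is locally analytic (Theorem~\ref{th:realization}). To each $n\times n$ minor of the Lie-Hankel matrix there corresponds an explicit analytic map into the $n$-dimensional systems. It is defined on the whole open set where the minor is nonzero, and on $\Rn$ it yields a minimal realization. In particular, the error in the model is locally bounded by a multiple of the error in the series. Next, $\Rn$ is proved to be an analytic submanifold of $\LC$ (Theorem~\ref{th:manifold}). Its weak homotopy type is that of the space of $n$-planes in Hilbert space equipped with $m+1$ vectors which are not all zero (Theorem~\ref{th:homotopy}). Thus $\Rn$ is connected, and in the real case
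\[
H^\ast(\Rn;\Z/2)\cong(\Z/2)[w_1,\ldots,w_n]/(w_n^{m+1}).
\]
Finally, the global continuity problem is solved for compact families of constant order (Theorem~\ref{th:families}). A real family over a finite complex of dimension $k$ can be realized continuously with $n+k$ states, and for $n\geq2$ some families need all of them. Hence no finite collection of continuous model structures with open domains covers $\Rn$ for $n\geq2$, even with a single input, a single output and nonminimal models.

Several classical devices are used. The commutator paths in Section~\ref{sec:realization} are those of the Chow-Rashevskii theorem, the residue is the trace of a finite holomorphic map \cite[Chapter 5]{GH}, and the last step in Section~\ref{sec:manifold} is an analytic form of Klee's trick \cite{Klee}. That convergence along vector fields passes to their commutators is the subject of \cite{Jak}. The use of a state bundle as an obstruction follows the linear theory \cite{Haz}.

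\section{Preliminaries}

The ground field $\K$ is $\R$ or $\C$, and $m,\ell,n$ are positive integers. The facts needed about Silva spaces and analytic maps are collected in Appendix~\ref{app:silva}. Analyticity is always verified over $\C$. For real data the maps in question commute with complex conjugation, and so they restrict to real analytic maps.

\subsection{Chen-Fliess series}

Let $X=\{x_0,\ldots,x_m\}$, let $X^\ast$ be the set of words over $X$, and let $|\eta|$ be the length of a word $\eta$. A series $c\in\Ser$ has coefficients $(c,\eta)\in\K^\ell$ and components $c_1,\ldots,c_\ell$. The pairing $(c,\cdot)$ is extended linearly to the polynomials $\K\langle X\rangle$, and coefficientwise to power series in commuting variables over $\K\langle X\rangle$. The Chen-Fliess series of $c$ is $F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$, where $E_\emptyset=1$, $E_{x_i\eta}[u](t)=\int_0^tu_iE_\eta[u]\,d\tau$ and $u_0=1$. For $M>0$ put
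\[
\|c\|_M=\sup_{j,\eta}\frac{|(c_j,\eta)|}{M^{|\eta|}|\eta|!}.
\]
The space $\LC$ consists of the series for which one of these norms is finite. It carries the inductive limit topology, called the \emph{Silva topology} \cite{DGS,GPS}. The algebra $\K\{z\}$ of convergent power series in $z=(z_1,\ldots,z_n)$ is topologized in the same way by the norms $\sup_\alpha|f_\alpha|M^{-|\alpha|}$. Its maximal ideal is denoted by $\mathfrak m$.

\subsection{State space systems and Lie rank}

An $n$-dimensional \emph{system} is a pair $\Sigma=(g,h)$, where $g=(g_0,\ldots,g_m)$ belongs to $\mathcal G_n=(\K\{z\}^n)^{m+1}$ and $h\in\K\{z\}^\ell$. These pairs form a Silva space $\Sys_n$. A \emph{formal system} has entries in $\K[[z]]$ instead. The Lie derivatives define a right action of $\K\langle X\rangle$ on functions by
\[
f\cdot x_i=L_{g_i}f,\qquad f\cdot(\eta\xi)=(f\cdot\eta)\cdot\xi.
\]
The generating series $c=\pi(\Sigma)$ of \eqref{eq:system} is given by $(c,\eta)=(h\cdot\eta)(0)$, and $\Sigma$ is called a \emph{realization} of $c$.

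Let $\mathcal L(X)\subset\K\langle X\rangle$ be the free Lie algebra, with $[P,Q]=PQ-QP$. Every $P\in\mathcal L(X)$ acts on functions as the Lie derivative along a vector field $g_P$. The \emph{Lie-Hankel map} of a series $c$ is
\[
H_c\colon\mathcal L(X)\to\Ser,\qquad (H_cP,\eta)=(c,\eta P).
\]
Its rank is the \emph{Lie rank} of $c$. The set $\Rn$ of locally convergent series of Lie rank $n$ is given the topology induced by $\LC$. If $c=\pi(\Sigma)$, then
\begin{equation}\label{eq:factor}
H_c=O_\Sigma R_\Sigma,\quad\text{where}\quad R_\Sigma P=g_P(0),\quad (O_\Sigma v,\eta)=D(h\cdot\eta)(0)\,v.
\end{equation}
Hence $\pi(\Sigma)$ has Lie rank at most $n$. Equality holds if and only if $R_\Sigma$ maps onto $\K^n$ and $O_\Sigma$ is injective. Such systems are called \emph{minimal}, and they form the subset $\Min_n=\pi^{-1}(\Rn)$ of $\Sys_n$.

The germs $\chi\in\mathfrak m^{\oplus n}$ with $\det D\chi(0)\neq0$ form the group $\Diff_n$ of coordinate changes. It acts on $\Sys_n$ by
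\[
\chi_\ast(g,h)=\big(((D\chi\,g_i)\circ\chi^{-1})_i,\;h\circ\chi^{-1}\big).
\]
Under this action $h\cdot\eta$ becomes $(h\cdot\eta)\circ\chi^{-1}$. Therefore,
\begin{equation}\label{eq:equivariance}
\pi(\chi_\ast\Sigma)=\pi(\Sigma),\quad O_{\chi_\ast\Sigma}=O_\Sigma D\chi(0)^{-1},\quad R_{\chi_\ast\Sigma}=D\chi(0)R_\Sigma.
\end{equation}
The same formulas hold for formal systems and formal coordinate changes.

\begin{lemma}\label{le:operations}
Products, partial derivatives and substitution of germs vanishing at the origin are analytic operations on convergent power series. So are inversion in $\Diff_n$, the action of $\Diff_n$ on $\Sys_n$, and the map $\pi\colon\Sys_n\to\LC$.
\end{lemma}

\begin{proof}
In each case a coefficient of the result is a polynomial in finitely many coefficients of the arguments and, where an inverse occurs, in $1/\det D\chi(0)$. By Lemma~\ref{le:criterion} it remains to show that convergent sequences have bounded images. The members of a convergent sequence are holomorphic and bounded by one constant $C$ on one polydisc, say of radius $r$. This settles products, and derivatives are handled by Cauchy's estimate. By the Schwarz lemma, a bounded family of germs vanishing at $0$ maps a common small polydisc into any prescribed polydisc, which settles substitution. Along a convergent sequence in $\Diff_n$, the matrices $D\chi(0)^{-1}$ and the second derivatives near $0$ are bounded. So the inverses are defined and bounded on a common polydisc. The action is a composite of these operations. Finally, if $|\eta|=k\geq1$, then $k$ applications of Cauchy's estimate with radius loss $r/k$ give
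\[
|(h_j\cdot\eta)(0)|\leq C(nCk/r)^k\leq C(enC/r)^k\,k!.\qedhere
\]
\end{proof}

Only the formal part of the classical realization theorem will be used. Its short proof is recalled for completeness.

\begin{lemma}[\cite{Fli83,Reu}]\label{le:formal}
Every $c\in\Ser$ of Lie rank $n$ is the generating series of an $n$-dimensional formal system.
\end{lemma}

\begin{proof}
The kernel $\mathfrak a$ of $H_c$ is a Lie subalgebra of codimension $n$. Let $\mathcal A$ be the set of scalar series which vanish on the left ideal $\K\langle X\rangle\mathfrak a$. As the elements of $\mathfrak a$ are primitive, $\mathcal A$ is an algebra under the shuffle product. It contains each $c_j$. It is also stable under the left shifts $(x_i^{-1}d,\eta)=(d,x_i\eta)$, which are derivations. Let $Q_1,\ldots,Q_n$ span a complement of $\mathfrak a$ in $\mathcal L(X)$. The map
\[
\mathcal A\to\K[[z]],\qquad d\mapsto(d,e^{z_1Q_1}\cdots e^{z_nQ_n})
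\]
is bijective by the Poincar\'e-Birkhoff-Witt theorem. It is multiplicative because the product of exponentials is group-like, and it preserves constant terms. Take for $g_i$ the derivation corresponding to $x_i^{-1}$ and for $h_j$ the image of $c_j$.
\end{proof}

\section{Analyticity of the minimal realization}\label{sec:realization}

The coordinates in the last proof are not suitable for estimated series. For example, $c=\sum_k(2k)!\,(x_0x_1)^k$ is locally convergent, but $(c,e^{z[x_0,x_1]})=\sum_k(2k)!\,z^k/k!$ diverges. The exponentials of brackets will therefore be replaced by products of exponentials of letters. This restores convergence at the price of a branched parametrization of the state space. The branching is then removed by a residue.

\subsection{A residue operator}

Fix positive integers $d_1,\ldots,d_n$ and commuting variables $s=(s_1,\ldots,s_n)$. Let $p$ be the column vector with entries $p_b=s_b^{d_b}$.

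\begin{lemma}\label{le:trace}
There is an analytic map $(A,F)\mapsto\Tr_AF\in\K\{z\}$, defined for all $F\in\K\{s\}$ and all $A\in\K\{s\}^{n\times n}$ with $\det A(0)\neq0$, which has the following property. If $F=f\circ(Ap)$ for a formal series $f\in\K[[z]]$, then $f=\Tr_AF$.
\end{lemma}

\begin{proof}
In the first three steps $A(0)$ is assumed to be the identity matrix.

\textbf{Step 1:} \emph{Definition.} Put $\psi=Ap$ and
\[
e_a=\sum_b(A_{ab}-\delta_{ab})\frac{p_b}{p_a},\qquad J=\det\left(\frac{s_b}{d_b\,p_a}\frac{\partial\psi_a}{\partial s_b}\right)_{a,b},
\]
so that $\psi_a=p_a(1+e_a)$. Give the Laurent monomial $s^\gamma$, $\gamma\in\Z^n$, the weight $\wt(\gamma)=\sum_b\gamma_b/d_b$. Then $p_b$ has weight one and $p_b/p_a$ has weight zero. The $(a,b)$ entry of the matrix defining $J$ is
\[
A_{ab}\frac{p_b}{p_a}+\frac1{d_b}\sum_k s_b\frac{\partial A_{ak}}{\partial s_b}\frac{p_k}{p_a}.
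\]
Thus a Taylor coefficient of $A$ with index $\gamma$ enters these entries, and also $e_a$, only through monomials of weight $\wt(\gamma)$. All terms of $e_a$ have positive weight, and all terms of $J$ have nonnegative weight. For $\beta\in\N_0^n$ define
\begin{equation}\label{eq:tau}
\tau_\beta=\CT\Big[F\,J\prod_{a=1}^np_a^{-\beta_a}(1+e_a)^{-\beta_a-1}\Big],\qquad \Tr_AF=\sum_\beta\tau_\beta z^\beta.
\end{equation}
Here the powers of $1+e_a$ are expanded as binomial series, and $\CT$ is the constant term. Comparing weights shows that $\tau_\beta$ is a polynomial over $\mathbb Q$ in the finitely many Taylor coefficients of $A$ and $F$ of weight at most $|\beta|$. It is linear in $F$.

\textbf{Step 2:} \emph{Analyticity.} The norm $|G|_\epsilon=\sum_\gamma|G_\gamma|\epsilon^{\wt(\gamma)}$ on Laurent series is submultiplicative. Let $(A,F)$ range over a bounded set. Since $A_{ab}-\delta_{ab}$ vanishes at $0$, there are $\epsilon,C>0$ such that $|e_a|_\epsilon\leq1/2$ and $|J|_\epsilon,|F|_\epsilon\leq C$ throughout this set. Hence
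\[
|\tau_\beta|\leq2^nC^2(2/\epsilon)^{|\beta|}.
\]
So $\Tr_AF$ converges, and it is analytic in $(A,F)$ by Lemma~\ref{le:criterion}.

\textbf{Step 3:} \emph{Recovery of $f$.} The expansions above converge absolutely on the torus $\mathbb T=\{|s_b|=\epsilon^{1/d_b},\ 1\leq b\leq n\}$. Therefore \eqref{eq:tau} can be written as
\[
\tau_\beta=\frac1{d_1\cdots d_n(2\pi i)^n}\int_{\mathbb T}F\,\psi^{-\beta}\,\frac{d\psi_1}{\psi_1}\wedge\cdots\wedge\frac{d\psi_n}{\psi_n}.
\]
If $F=\psi^\alpha$, the integrand is the pullback by $\psi\colon\mathbb T\to(\C\setminus\{0\})^n$ of the closed form $z^{\alpha-\beta}\bigwedge_adz_a/z_a$. The homotopy $(p_a(1+te_a))_a$, $0\leq t\leq1$, stays in $(\C\setminus\{0\})^n$. So $\psi$ may be replaced by $p$, which gives $\tau_\beta=\CT[p^{\alpha-\beta}]=\delta_{\alpha\beta}$. Now let $F=f\circ\psi$ with $f$ formal. Every term of $\psi_a$ has weight at least one. The terms of $f$ of degree greater than $|\beta|$ therefore contribute to $F$ only in weights greater than $|\beta|$, and they do not affect $\tau_\beta$. It follows that $\tau_\beta=f_\beta$.

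\textbf{Step 4:} \emph{General $A$.} Put $\tilde A=A(0)^{-1}A$ and $(\Tr_AF)(z)=(\Tr_{\tilde A}F)(A(0)^{-1}z)$. This is analytic by Lemma~\ref{le:operations}. It has the required property because $f\circ(Ap)=(f\circ A(0))\circ(\tilde Ap)$.
\end{proof}

\subsection{The realization map}

\begin{definition}
A \emph{selection} $I$ consists of pairs $(j_a,\eta_a)\in\{1,\ldots,\ell\}\times X^\ast$ and iterated brackets of letters $P_b$, where $1\leq a,b\leq n$. Put
\[
\Delta_I(c)=\big((c_{j_a},\eta_aP_b)\big)_{a,b},\qquad U_I=\{c\in\LC:\det\Delta_I(c)\neq0\}.
\]
\end{definition}

Each $U_I$ is open. Since iterated brackets span $\mathcal L(X)$, the union of the $U_I$ is the set of locally convergent series of Lie rank at least $n$.

Fix a selection, and let $d_b$ be the length of $P_b$. For an iterated bracket $P$ define $C_P(t)\in\K\langle X\rangle[[t]]$ recursively by
\[
C_{x_i}(t)=e^{tx_i},\qquad C_{[P,Q]}=C_PC_QC_P^{-1}C_Q^{-1}.
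\]
Observe that $C_{[P,Q]}=1+[C_P-1,C_Q-1]\,C_P^{-1}C_Q^{-1}$. By induction, $C_P(t)=1+t^dP+O(t^{d+1})$ if $P$ has length $d$. Now set
\begin{align*}
S(s)&=C_{P_1}(s_1)\cdots C_{P_n}(s_n),\\
T_b(s)&=C_{P_1}(s_1)\cdots C_{P_{b-1}}(s_{b-1})\,\frac{C_{P_b}(s_b)-1}{s_b^{d_b}}.
\end{align*}
Telescoping gives
\begin{equation}\label{eq:telescope}
S=1+\sum_{b=1}^nT_b\,p_b,\qquad T_b(0)=P_b.
\end{equation}
Let $N_I$ be the number of factors $e^{\pm s_bx_i}$ in $S$.

\begin{lemma}\label{le:pairing}
For all $j$, $\eta$ and $b$, the maps $c\mapsto(c_j,\eta S)$ and $c\mapsto(c_j,\eta T_b)$ are continuous linear maps from $\LC$ to $\K\{s\}$.
\end{lemma}

\begin{proof}
Let $W$ be a product of at most $N_I$ factors $e^{\pm s_bx_i}$. Its part of degree $k$ in $s$ involves only words of length $k$, and the absolute values of its coefficients sum to at most $N_I^k/k!$. Since $(|\eta|+k)!\leq2^{|\eta|+k}|\eta|!\,k!$, the Taylor coefficients of degree $k$ of $(c_j,\eta W)$ are bounded by
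\[
\|c\|_M\,(2M)^{|\eta|}|\eta|!\,(2MN_I)^k.
\]
This proves the first claim. The series $(c_j,\eta T_b)$ is a difference of two such series divided by a fixed monomial.
\end{proof}

Define the matrix $A^c$ by $A^c_{ab}=(c_{j_a},\eta_aT_b)$. By \eqref{eq:telescope}, $A^c(0)=\Delta_I(c)$. For $c\in U_I$ let $\sigma_I(c)=(g,h)$ be the system with
\begin{equation}\label{eq:sigma}
g_i^a=\Tr_{A^c}(c_{j_a},\eta_ax_iS),\qquad h_j=\Tr_{A^c}(c_j,S),
\end{equation}
where $g_i^a$ is the $a$-th component of $g_i$. For a possibly formal $n$-dimensional system $\Sigma=(g,h)$ put
\[
\phi_I(\Sigma)=\big(h_{j_a}\cdot\eta_a-(h_{j_a}\cdot\eta_a)(0)\big)_{a=1}^n.
\]
Note that
\begin{equation}\label{eq:phi}
\phi_I(\chi_\ast\Sigma)=\phi_I(\Sigma)\circ\chi^{-1}.
\end{equation}
A \emph{block} of a word is a maximal run of equal letters.

\begin{theorem}\label{th:realization}
For every selection $I$ the following hold.
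\begin{enumerate}
\item The map $\sigma_I\colon U_I\to\Sys_n$ is analytic.
\item If $c\in U_I$ is the generating series of an $n$-dimensional formal system $\Sigma$, then $\phi_I(\Sigma)$ is invertible and $\phi_I(\Sigma)_\ast\Sigma=\sigma_I(c)$.
\item If $c\in\Rn\cap U_I$, then $\sigma_I(c)$ is a minimal realization of $c$, and $\phi_I(\sigma_I(c))=\id$.
\item There is an integer $B_I$ such that $\Delta_I(c)$ and $\sigma_I(c)$ depend only on the coefficients of $c$ at words with at most $B_I$ blocks.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim (1) follows from Lemmas~\ref{le:trace} and~\ref{le:pairing}. Claim (4) holds with $B_I=N_I+1+\max_a|\eta_a|$, since the words in $S$ and $T_b$ have at most $N_I$ blocks.

For (2) write $\phi=\phi_I(\Sigma)$. By \eqref{eq:factor},
\begin{equation}\label{eq:minor}
\Delta_I(c)=D\phi(0)\,\big(g_{P_1}(0),\ldots,g_{P_n}(0)\big).
\end{equation}
So $\phi$ is invertible. After replacing $\Sigma$ by $\phi_\ast\Sigma$, one has $h_{j_a}\cdot\eta_a=z_a+(c_{j_a},\eta_a)$, and therefore
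\[
g_i^a=z_a\cdot x_i=h_{j_a}\cdot\eta_ax_i.
\]
Consider the map $\theta\colon\K[[z]]\to\K[[s]]$, $\theta(f)=(f\cdot S)|_{z=0}$. Each factor of $S$ acts as the exponential of a derivation. Hence $\theta$ is an algebra homomorphism, and it preserves constant terms. It follows that $\theta(f)=f\circ\psi$ with $\psi_a=\theta(z_a)$. Since $\theta(h_j\cdot\eta)=(c_j,\eta S)$, equation \eqref{eq:telescope} gives
\[
\psi_a=(c_{j_a},\eta_a(S-1))=(A^cp)_a,\qquad g_i^a\circ\psi=(c_{j_a},\eta_ax_iS),\qquad h_j\circ\psi=(c_j,S).
\]
By Lemma~\ref{le:trace}, $g_i^a$ and $h_j$ are the series in \eqref{eq:sigma}. This proves (2). Claim (3) follows from (2), Lemma~\ref{le:formal}, \eqref{eq:equivariance} and \eqref{eq:phi}.
\end{proof}

The next result shows that $\sigma_I$ can be used as a nonlinear Ho-Kalman algorithm. No assumption is made on the Lie rank of the estimate $\tilde c$.

\begin{corollary}\label{co:lipschitz}
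Let $c\in\Rn\cap U_I$ and $\|c\|_M<\infty$. There are $\epsilon,r,C>0$ with the following property. If $\|\tilde c-c\|_M\leq\epsilon$, then $\tilde c\in U_I$, the system $\sigma_I(\tilde c)$ converges on the polydisc of radius $r$, and its entries differ there from those of the minimal realization $\sigma_I(c)$ by at most $C\|\tilde c-c\|_M$.
\end{corollary}

\begin{proof}
Choose $\epsilon$ so that the closed complex $\|\cdot\|_M$-ball of radius $\epsilon$ about $c$ lies in $U_I$. This ball is compact in the Silva topology, so its image under $\sigma_I$ is bounded. Thus all Taylor coefficients of degree $k$ are bounded on it by $K_1M_1^k$ for some $K_1,M_1>0$. Apply the Schwarz lemma to each coefficient on the complex line through $c$ and $\tilde c$. The coefficients of degree $k$ of $\sigma_I(\tilde c)-\sigma_I(c)$ are then bounded by $2K_1M_1^k\|\tilde c-c\|_M/\epsilon$. Take $r=1/(2M_1)$.
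\end{proof}

For instance, the truncation of $c$ at word length $k$ differs from $c$ by at most $2^{-k}\|c\|_M$ in the norm $\|\cdot\|_{2M}$. The models computed from the truncations therefore converge geometrically on a fixed polydisc. The following example shows that realizations of a given dimension need not converge when the order drops in the limit.

\begin{example}\label{ex:drop}
The series $c^{(\mu)}=e^{-\mu}\sum_{k\geq0}\mu^kx_0^kx_1$, $\mu\in\N$, has Lie rank one. It satisfies $\|c^{(\mu)}\|_1\leq1/\mu$, so $c^{(\mu)}\to0$. Since $H_{c^{(\mu)}}x_0=0$, every one-dimensional realization has $g_0(0)=0$. Hence $g_0'(0)=(c^{(\mu)},x_0x_1)/(c^{(\mu)},x_1)=\mu$, and no sequence of minimal realizations converges.
\end{example}

\section{The manifold of series of Lie rank $n$}\label{sec:manifold}

Theorem~\ref{th:realization} first identifies $\Rn$, with its Silva topology, as the orbit space of the minimal systems.

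\begin{proposition}\label{pr:bundle}
The set $\Min_n$ is open in $\Sys_n$, and $\pi\colon\Min_n\to\Rn$ is a locally trivial principal bundle with structure group $\Diff_n$.
\end{proposition}

\begin{proof}
The set $\Min_n$ is the union of the open sets $\pi^{-1}(U_I)$. By Theorem~\ref{th:realization} and \eqref{eq:phi}, the equivariant map
\[
\Diff_n\times(\Rn\cap U_I)\to\pi^{-1}(U_I),\qquad(\chi,c)\mapsto\chi_\ast\sigma_I(c)
\]
has the inverse $\Sigma\mapsto(\phi_I(\Sigma)^{-1},\pi(\Sigma))$. Both are restrictions of analytic maps.
\end{proof}

This does not yet provide charts. The systems $\sigma_I(c)$ with $c\in\Rn$ are constrained by $\phi_I(\Sigma)=\id$, which is a system of nonlinear partial differential equations. The idea of the next proof is to leave the vector fields unconstrained and to store the output function in the redundant choice of coordinates.

\begin{theorem}\label{th:manifold}
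The set $\Rn$ is a split analytic submanifold of $\LC$ modeled on $\K\{z_1,\ldots,z_n\}$. That is, near each of its points an analytic chart of $\LC$ identifies $\Rn$ with an open part of a complemented subspace isomorphic to $\K\{z\}$. The bundle in Proposition~\ref{pr:bundle} is analytic.
\end{theorem}

\begin{proof}
Fix a selection $I$ and a point $c^\ast\in\Rn\cap U_I$.

\textbf{Step 1:} \emph{A normal form for the vector fields.} Let $\mathcal G_I\subset\mathcal G_n$ be the open set on which $g_{P_1}(0),\ldots,g_{P_n}(0)$ are linearly independent. For $g\in\mathcal G_I$ the composition of local flows
\[
\kappa(g)(t)=\exp(t_1g_{P_1})\circ\cdots\circ\exp(t_ng_{P_n})(0)
\]
defines an element $\kappa(g)\in\Diff_n$. Its Taylor coefficients are polynomials in those of $g$. For $g$ in a bounded set, the flows exist and are bounded on a common polydisc. So $\kappa$ is analytic by Lemma~\ref{le:criterion}. Naturality of brackets and flows gives
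\begin{equation}\label{eq:kappa}
\kappa(\chi_\ast g)=\chi\circ\kappa(g).
\end{equation}
Call $(g,h)\in\Sys_n$ \emph{normal} if $g\in\mathcal G_I$ and $\kappa(g)=\id$. By \eqref{eq:minor}, \eqref{eq:kappa} and Proposition~\ref{pr:bundle}, every $c\in\Rn\cap U_I$ has exactly one normal realization. Let $U'\subset U_I$ be the open set on which the vector fields $g$ of $\sigma_I(c)$ belong to $\mathcal G_I$. It contains $\Rn\cap U_I$. On $U'$ define
\[
(\bar g(c),\bar h(c))=(\kappa(g)^{-1})_\ast\sigma_I(c).
\]
This normal system depends analytically on $c$, and it realizes $c$ when $c\in\Rn$.

\textbf{Step 2:} \emph{A parametrization.} By Lemma~\ref{le:isomorphic} there is an isomorphism of topological vector spaces $\Gamma\colon\mathfrak m^{\oplus n}\to\K\{z\}^\ell$. Put $h^\ast=\bar h(c^\ast)$ and define the analytic map
\[
\iota\colon\mathcal G_I\to\LC,\qquad\iota(g)=\pi\big((\kappa(g)^{-1})_\ast g,\;h^\ast+\Gamma(\kappa(g)-\id)\big).
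\]
Let $V=\iota^{-1}(U_I)$. In the other direction, put
\[
\chi(c)=\id+\Gamma^{-1}(\bar h(c)-h^\ast),\qquad r(c)=\chi(c)_\ast\bar g(c).
\]
The map $r$ is defined and analytic on the open set $U''=\{c\in U':\chi(c)\in\Diff_n\}$, which contains $c^\ast$.

If $g\in V$, then $\iota(g)\in\Rn\cap U_I$, and the system in the definition of $\iota(g)$ is its normal realization. Hence $\chi(\iota(g))=\kappa(g)$, so that $\iota(g)\in U''$ and $r(\iota(g))=g$. Conversely, let $c\in\Rn\cap U''$. Then $\kappa(r(c))=\chi(c)$ by \eqref{eq:kappa}, and so $\iota(r(c))=\pi(\bar g(c),\bar h(c))=c$. In particular, $r(c)\in V$. The open neighborhood $U=r^{-1}(V)$ of $c^\ast$ therefore satisfies
\begin{equation}\label{eq:retract}
\Rn\cap U=\iota(V),\qquad r\circ\iota=\id_V.
\end{equation}

\textbf{Step 3:} \emph{Straightening.} Let $E''$ be the subspace of $\LC$ consisting of the series whose first component is supported on the words
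\[
(x_0x_1)^{B_I}\,x_1x_0^{\alpha_1}\,x_1x_0^{\alpha_2}\cdots x_1x_0^{\alpha_n},\qquad\alpha\in\N_0^n,
\]
and whose other components vanish. Let $E'$ be the complementary coordinate subspace. The words above are distinct and have length $|\alpha|+2B_I+n$. Dividing each coefficient by the factorial of this length gives $E''\cong\K\{z\}$, and $\K\{z\}\cong\mathcal G_n$ by Lemma~\ref{le:isomorphic}. Identify $\LC$ with $E'\times\mathcal G_n$ in this way, and write $\iota=(\iota',\iota'')$.

Each of these words has more than $B_I$ blocks. Since $U$ and $r$ were defined through $\Delta_I$ and $\sigma_I$, Theorem~\ref{th:realization}(4) shows that $U=U_0\times\mathcal G_n$ with $U_0$ open, and that $r(e,f)=r(e)$ does not depend on $f$. Define
\[
\Phi(e,f)=(e-\iota'(v),v),\quad\text{where}\quad v=f-\iota''(r(e))+r(e),
\]
on the open set $\Omega=\{(e,f)\in U:v\in V\}$. This analytic map is a bijection onto the open set $\Omega'=\{(e',v):v\in V,\ e'+\iota'(v)\in U_0\}$. Its inverse is the analytic map given by
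\[
e=e'+\iota'(v),\qquad f=v+\iota''(r(e))-r(e).
\]
By \eqref{eq:retract}, $\iota(V)\subset\Omega$ and $\Phi(\iota(g))=(0,g)$ for $g\in V$. Therefore,
\[
\Phi(\Rn\cap\Omega)=\{0\}\times V=\Omega'\cap(\{0\}\times\mathcal G_n),
\]
and $\Phi$ is the required chart. The trivializations in Proposition~\ref{pr:bundle} and their inverses are restrictions of analytic maps. Hence they are analytic for this submanifold structure.
\end{proof}

\section{The homotopy type of $\Rn$}

Let $\mathcal H$ be the Hilbert space of all series with $\sum_{j,\eta}|(c_j,\eta)|^2/(|\eta|!)^4<\infty$. The inclusion $\LC\subset\mathcal H$ is continuous, and so is the linear map $c\mapsto H_cP$ from $\LC$ to $\mathcal H$ for each $P\in\mathcal L(X)$. Let $\St_n$ be the contractible space of injective linear maps $\K^n\to\mathcal H$. Its quotient $\Gr_n=\St_n/\GL_n(\K)$ is the Grassmannian of $n$-planes in $\mathcal H$, with tautological bundle $\gamma_n$.

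\begin{definition}
The \emph{state bundle} $\mathcal E$ over $\Rn$ has the fiber $\mathcal E_c=\im H_c\subset\mathcal H$.
\end{definition}

Over $\Rn\cap U_I$ the vectors $H_cP_1,\ldots,H_cP_n$ form a continuous frame. So $c\mapsto\mathcal E_c$ is a continuous map into $\Gr_n$, and $\mathcal E$ is the pullback of $\gamma_n$. If $\Sigma$ is a minimal realization of $c$, then $O_\Sigma$ is an isomorphism from $\K^n$ onto $\mathcal E_c$. It depends continuously on $\Sigma$, because $O_\Sigma\,g_{P_b}(0)=H_cP_b$.

A minimal system cannot have $g_0(0)=\cdots=g_m(0)=0$, since then all brackets would vanish at the origin. The next lemma says that every other failure of minimality is invisible to homotopy. Write $g(0)$ for the $n\times(m+1)$ matrix with columns $g_i(0)$.

\begin{lemma}\label{le:general-position}
The inclusion of $\Min_n$ into $\Sys_n^\circ=\{(g,h)\in\Sys_n:g(0)\neq0\}$ is a weak homotopy equivalence.
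\end{lemma}

\begin{proof}
Let $f\colon(D^k,\partial D^k)\to(\Sys_n^\circ,\Min_n)$ be continuous, where $D^k$ is a closed disc and $k\geq0$. It suffices to deform $f$ through maps of pairs to a map with values in $\Min_n$. Put $N=n+k$. Let $\mathcal P$ be the finite-dimensional space of polynomial systems of degree at most $N+1$, and let $\mathrm{pr}\colon\Sys_n\to\mathcal P$ be the truncation.

For each $i\in\{0,\ldots,m\}$ choose an index $i'\neq i$. On the systems with $g_i(0)\neq0$ consider the $n\times N$ matrices
\[
\alpha_i=\big((\ad_{g_i}^tg_{i'})(0)\big)_{t=1}^N,\qquad\omega_i=\big(\nabla(L_{g_i}^th_1)(0)\big)_{t=1}^N.
\]
They depend only on the truncated system. If both have rank $n$, then the system is minimal. For fixed $g_i$, the matrix $\alpha_i$ is linear in $g_{i'}$ and $\omega_i$ is linear in $h_1$. Both linear maps are surjective. Indeed, in coordinates with $g_i=\partial/\partial z_1$ the entries are $\partial_1^tg_{i'}^a(0)$ and $\partial_a\partial_1^th_1(0)$, which are nonzero multiples of distinct Taylor coefficients. Thus $\alpha_i$ and $\omega_i$ are submersions on the open subset of $\mathcal P$ where $g_i(0)\neq0$.

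The $n\times N$ matrices of rank less than $n$ form a finite union of submanifolds of real codimension at least $N-n+1>k$. Let $Z\subset\mathcal P$ be the union of their preimages under all $\alpha_i$ and $\omega_i$. Then $Z$ is also a finite union of submanifolds of codimension greater than $k$. Every $\Sigma\in\Sys_n^\circ$ with $\mathrm{pr}(\Sigma)\notin Z$ is minimal.

The sets $\Sys_n^\circ$ and $\Min_n$ are open. By compactness there is $\epsilon>0$ such that adding any element of $\mathcal P$ of norm less than $\epsilon$ keeps $f(D^k)$ in $\Sys_n^\circ$ and $f(\partial D^k)$ in $\Min_n$. Approximate $\mathrm{pr}\circ f$ by a smooth map. Almost every translate of this map misses $Z$, by Sard's theorem. So there is a continuous map $\tilde f\colon D^k\to\mathcal P\setminus Z$ with $|\tilde f-\mathrm{pr}\circ f|<\epsilon$. The homotopy $f+t(\tilde f-\mathrm{pr}\circ f)$, $0\leq t\leq1$, is the required deformation.
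\end{proof}

Consider the space
\[
Y_n=\{(W,v_0,\ldots,v_m):W\in\Gr_n,\ v_i\in W,\ (v_0,\ldots,v_m)\neq0\},
\]
which is the complement of the zero section in $\gamma_n^{\oplus(m+1)}$. If $\K=\R$, let $\mathbb A=\Z/2$ and let $w_i$ denote the Stiefel-Whitney classes. If $\K=\C$, let $\mathbb A=\Z$ and let $w_i$ denote the Chern classes. In both cases $H^\ast(\Gr_n;\mathbb A)=\mathbb A[w_1,\ldots,w_n]$, see \cite{MS}.

\begin{theorem}\label{th:homotopy}
The map
\[
\Theta\colon\Rn\to Y_n,\qquad c\mapsto(\mathcal E_c,H_cx_0,\ldots,H_cx_m)
\]
is a weak homotopy equivalence. In particular, $\Rn$ is path connected, and
\[
H^\ast(\Rn;\mathbb A)\cong\mathbb A[w_1,\ldots,w_n]/(w_n^{m+1}),\qquad w_i=w_i(\mathcal E).
\]
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the space of nonzero $n\times(m+1)$ matrices. The map
\[
\St_n\times\mathcal M\to Y_n,\qquad(O,G)\mapsto(\im O,OG)
\]
is a principal $\GL_n(\K)$-bundle for the action $T\cdot(O,G)=(OT^{-1},TG)$. By \eqref{eq:factor}, the continuous map
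\[
\tilde\Theta\colon\Min_n\to\St_n\times\mathcal M,\qquad\Sigma\mapsto(O_\Sigma,g(0))
\]
covers $\Theta$. By \eqref{eq:equivariance}, it is equivariant with respect to the homomorphism $\Diff_n\to\GL_n(\K)$, $\chi\mapsto D\chi(0)$. This homomorphism is a homotopy equivalence, since as a space $\Diff_n$ is the product of $\GL_n(\K)$ and a vector space. Likewise, $\Sys_n^\circ$ is the product of $\mathcal M$ and a vector space. As $\St_n$ is contractible, Lemma~\ref{le:general-position} shows that $\tilde\Theta$ is a weak homotopy equivalence. Proposition~\ref{pr:bundle}, the long exact homotopy sequences of the two principal bundles and the five lemma now give the first claim.

The space $\mathcal M$ is path connected because $n(m+1)\geq2$, and hence so is $Y_n$. The Euler class of $\gamma_n^{\oplus(m+1)}$ with coefficients in $\mathbb A$ is $w_n^{m+1}$. It is not a zero divisor in $\mathbb A[w_1,\ldots,w_n]$. The Gysin sequence therefore identifies $H^\ast(Y_n;\mathbb A)$ with the stated quotient.
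\end{proof}

\begin{remark}
\begin{enumerate}
\item The weak homotopy type depends on the number of inputs but not on the number of outputs. For $n=1$ it is that of the projective space $\K P^m$, through the point $(g_0(0):\cdots:g_m(0))$.
\item A minimal system starts at an equilibrium, that is, $g_0(0)=0$, exactly when $H_cx_0=0$. The proof of Lemma~\ref{le:general-position} also works within this linear subspace, since the constant term of $g_{i'}$ is not needed for the surjectivity of $\alpha_i$. Hence $\Theta$ restricts to a weak equivalence between these series and the complement of the zero section in $\gamma_n^{\oplus m}$. For $m=1$ the latter is homotopy equivalent to $\Gr_{n-1}$. In particular, Brockett's $n+1$ components of real scalar linear systems can all be joined through nonlinear systems of order $n$ which start at an equilibrium.
\end{enumerate}
\end{remark}

\section{Continuous realization of families}

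A \emph{family} of order $n$ is a continuous map $c\colon\Lambda\to\Rn$. A \emph{continuous realization with $N$ states} is a continuous map $\Sigma\colon\Lambda\to\Sys_N$ with $\pi\circ\Sigma=c$. It need not be minimal. The state bundle turns out to be the only obstruction to its existence.

\begin{theorem}\label{th:families}
Let $\Lambda$ be a compact Hausdorff space. A family $c\colon\Lambda\to\Rn$ has a continuous realization with $N$ states if and only if $c^\ast\mathcal E$ is isomorphic to a subbundle of $\Lambda\times\K^N$. The condition is necessary even if formal realizations are allowed and only their individual Taylor coefficients are required to be continuous.
\end{theorem}

\begin{proof}
Choose finitely many selections $I$ and a partition of unity $(\rho_I)$ on $\Lambda$ such that the support of $\rho_I$ lies in $c^{-1}(U_I)$.

Suppose that $\Sigma(\lambda)$ is a realization with $N$ states whose Taylor coefficients are continuous in $\lambda$. For $c(\lambda)\in U_I$ and $v\in\mathcal E_{c(\lambda)}$, let $P^I_\lambda(v)$ be the unique linear combination of the brackets in $I$ with $H_{c(\lambda)}P^I_\lambda(v)=v$. Put
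\[
\beta_\lambda(v)=\sum_I\rho_I(\lambda)\,R_{\Sigma(\lambda)}P^I_\lambda(v)\in\K^N.
\]
This is a continuous bundle map, because each $g_P(0)$ is a polynomial in the Taylor coefficients of $g$. By \eqref{eq:factor}, $O_{\Sigma(\lambda)}\beta_\lambda(v)=v$. So $\beta$ is injective on every fiber.

Conversely, let $\beta_\lambda\colon\mathcal E_{c(\lambda)}\to\K^N$ be a continuous family of linear injections, with images $W_\lambda$. For a minimal realization $\Sigma$ of $c(\lambda)$ define the germ
\[
\Psi_{\lambda,\Sigma}=\sum_I\rho_I(\lambda)\;\beta_\lambda\circ O_{\sigma_I(c(\lambda))}\circ\phi_I(\Sigma)\colon(\K^n,0)\to(W_\lambda,0).
\]
Theorem~\ref{th:realization}(2) and \eqref{eq:equivariance} give $O_{\sigma_I(c(\lambda))}D\phi_I(\Sigma)(0)=O_\Sigma$. So the derivative of $\Psi_{\lambda,\Sigma}$ at $0$ is $L=\beta_\lambda O_\Sigma$, which is an isomorphism onto $W_\lambda$. Thus $\Psi_{\lambda,\Sigma}$ transports $\Sigma$ to a system on $W_\lambda$. By \eqref{eq:phi}, $\Psi_{\lambda,\chi_\ast\Sigma}=\Psi_{\lambda,\Sigma}\circ\chi^{-1}$. In view of Proposition~\ref{pr:bundle}, the transported system is therefore independent of the choice of $\Sigma$. Extend it to $\K^N$ by composing its vector fields and its output with the orthogonal projection onto $W_\lambda$. The extended vector fields are tangent to $W_\lambda$, so the generating series is still $c(\lambda)$.

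It remains to check continuity. Near a given parameter take $\Sigma=\sigma_{I_0}(c(\lambda))$ for one selection $I_0$. Then $L$, its left inverse $L^+=(L^\ast L)^{-1}L^\ast$ and $\chi=L^+\circ\Psi_{\lambda,\Sigma}\in\Diff_n$ depend continuously on $\lambda$. With $(g',h')=\chi_\ast\Sigma$, the extended system is $\big((L\circ g_i'\circ L^+)_i,\,h'\circ L^+\big)$. It is continuous in $\lambda$ by Lemma~\ref{le:operations}.
\end{proof}

\begin{corollary}\label{co:sharp}
Let $t=k$ if $\K=\R$ and $t=\lfloor k/2\rfloor$ if $\K=\C$. Every family of order $n$ over a finite CW complex of dimension at most $k$ has a continuous realization with $n+t$ states. If $n\geq2$, then some family over $\K P^t$ has no continuous realization with fewer states.
\end{corollary}

\begin{proof}
The space of linear injections $\K^n\to\K^{n+t}$ is $(t-1)$-connected for $\K=\R$ and $2t$-connected for $\K=\C$. In both cases it is $(k-1)$-connected. So an embedding of $c^\ast\mathcal E$ in the trivial bundle of rank $n+t$ can be built cell by cell, and Theorem~\ref{th:families} applies.

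Now let $n\geq2$, and let $\gamma$ be the tautological line bundle over $\K P^t$. The bundle $\gamma\oplus\K^{n-1}$ has a nowhere vanishing section, so it is induced by a map $\K P^t\to Y_n$. By Theorem~\ref{th:homotopy}, this map is homotopic to $\Theta\circ c$ for a family $c\colon\K P^t\to\Rn$. Thus
\begin{equation}\label{eq:bad-family}
c^\ast\mathcal E\cong\gamma\oplus\K^{n-1}.
\end{equation}
Put $w=w_1(\gamma)$. A complement of this bundle in $\K^N$ has total characteristic class $(1+w)^{-1}$. Since $w^t\neq0$, its rank $N-n$ is at least $t$.
\end{proof}

The obstruction is already present for polynomial systems with one input and one output which start at an equilibrium.

\begin{example}
For $a$ in the unit sphere of $\R^{k+1}$ let $q_a(z_1)=\sum_{t=0}^ka_tz_1^{t+1}$, and consider
\[
\dot z_1=u,\qquad\dot z_2=q_a(z_1),\qquad y=z_1+z_2^2.
\]
Choose $t$ with $q_a^{(t)}(0)\neq0$. Then $g_1$ and $\ad_{g_1}^tg_0$ are independent at the origin. So are the differentials of $h$ and $L_{g_1}^tL_{g_0}h=2z_2q_a^{(t)}(z_1)$. Hence the system is minimal. The reflection $z_2\mapsto-z_2$ exchanges the systems with parameters $a$ and $-a$. The generating series therefore form a family of order two over $\R P^k$ whose state bundle is $\gamma\oplus\R$. Any continuous realization of this family needs $k+2$ states. That number is attained by replacing $z_2$ with the vector $z_2a\in\R^{k+1}$.
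\end{example}

Identification schemes for linear systems avoid such obstructions by switching among finitely many overlapping canonical forms. The last result shows that no finite list of this kind exists for nonlinear systems.

\begin{corollary}\label{co:no-atlas}
For $n\geq2$, the space $\Rn$ is not a finite union of open subsets each of which has a continuous realization with finitely many states.
\end{corollary}

\begin{proof}
Suppose that $\Omega_1,\ldots,\Omega_q$ is such a cover. After adding inactive states, all the realizations have the same dimension $N\geq n$. Put $\mu=\binom Nn$ and $t=q\mu$. Let $c$ be a family over $\K P^t$ which satisfies \eqref{eq:bad-family}. Choose an open cover $\Lambda_1,\ldots,\Lambda_q$ of $\K P^t$ with $\overline{\Lambda_i}\subset c^{-1}(\Omega_i)$. By Theorem~\ref{th:families}, $c^\ast\mathcal E$ embeds in $\K^N$ over $\overline{\Lambda_i}$. Its top exterior power $\gamma$ then embeds in $\K^\mu$, and so $\gamma|_{\Lambda_i}$ is pulled back from $\K P^{\mu-1}$. Consequently, $w^\mu$ vanishes on $\Lambda_i$ and lifts to $H^\ast(\K P^t,\Lambda_i;\mathbb A)$. The cup product of these $q$ lifts lies in $H^\ast(\K P^t,\K P^t;\mathbb A)=0$. This gives $w^t=0$, a contradiction.
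\end{proof}

All families in this section have constant order. Example~\ref{ex:drop} shows that new phenomena occur when the order drops, and these are not settled here.
\smallskip

\noindent\textbf{Open problem}: Does every convergent sequence in $\LC$ of bounded Lie rank have a convergent sequence of realizations of some fixed finite dimension?

\appendix
\section{Analytic mappings between Silva spaces}\label{app:silva}

Let $Q$ be a countable set with a function $\deg\colon Q\to\N_0$ whose fibers are finite. Let $\mathcal S(Q)$ be the inductive limit, as $M\to\infty$, of the Banach spaces of all $a\in\K^Q$ with $\sup_q|a_q|M^{-\deg q}<\infty$. The spaces $\K\{z\}$, $\mathfrak m$ and $\Sys_n$ are of this form. So is $\LC$, after each coefficient $(c,\eta)$ is divided by $|\eta|!$.

The inclusions between the steps are compact, so $\mathcal S(Q)$ is a Silva space. The following standard facts are used, cf.\ \cite{Yos,GPS}. The space is complete, and its open subsets are sequential. Every bounded set is contained and bounded in one step. A finite product of such spaces, with the product topology, is again of this form. Note also that a bounded sequence which converges coefficientwise converges in the norm of any sufficiently large step.

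Analyticity is understood as in \cite[Appendix A]{GPS}. Over $\C$ it means holomorphy. Over $\R$ it means that the map extends holomorphically to an open neighborhood of its domain in the complexification.

\begin{lemma}\label{le:criterion}
Let $\K=\C$, let $U\subset\mathcal S(Q')$ be open, and let $f\colon U\to\mathcal S(Q)$. Suppose that every coefficient of $f$ is holomorphic, and that $f$ maps each sequence converging in $U$ to a bounded sequence. Then $f$ is analytic.
\end{lemma}

\begin{proof}
If $a_j\to a$ in $U$, then $f(a_j)$ is bounded and converges coefficientwise to $f(a)$. So it converges to $f(a)$. Since $U$ is sequential, $f$ is continuous. A continuous map into a sequentially complete complex locally convex space is holomorphic if its compositions with a point separating family of continuous linear functionals are holomorphic \cite[Lemma A.3]{BS}. Apply this to the coefficient functionals.
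\end{proof}

\begin{lemma}\label{le:isomorphic}
For a fixed number $n$ of variables, the spaces $\K\{z\}^k$ and $\mathfrak m^{\oplus k}$, $k\geq1$, are all isomorphic as topological vector spaces. The isomorphisms can be chosen to relabel coefficients.
\end{lemma}

\begin{proof}
List the monomial basis vectors of one of these spaces in order of nondecreasing degree, and let $\delta_j$ be the degree of the $j$-th one. For $d\geq1$, the number of basis vectors of degree at most $d$ lies between two positive multiples of $d^n$. Hence $C^{-1}j^{1/n}\leq\delta_j+1\leq Cj^{1/n}$ for some $C\geq1$. The defining Banach spaces are therefore mutually cofinal, with continuous inclusions, with those given by the norms $\sup_j|a_j|M^{-j^{1/n}}$, $M\geq1$. The latter depend only on $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLM} K. Beauchard, J. Le Borgne and F. Marbach, Convergent realizations of Lie subalgebras, arXiv:2607.06490, 2026.

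\bibitem{BS} G. Bogfjellmo and A. Schmeding, The tame Butcher group, \emph{J. Lie Theory} 26 (2016), 1107--1144.

\bibitem{Bro} R. W. Brockett, Some geometric questions in the theory of linear systems, \emph{IEEE Trans. Automat. Control} 21 (1976), 449--455.

\bibitem{DGS} R. Dahmen, W. S. Gray and A. Schmeding, Continuity of Chen-Fliess series for applications in system identification and machine learning, arXiv:2002.10140, 2020.

\bibitem{Fli81} M. Fliess, Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives, \emph{Bull. Soc. Math. France} 109 (1981), 3--40.

\bibitem{Fli83} M. Fliess, R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives, \emph{Invent. Math.} 71 (1983), 521--537.

\bibitem{GPS} W. S. Gray, M. Palmstr{\o}m and A. Schmeding, Continuity of formal power series products in nonlinear control theory, arXiv:2102.05732, 2021.

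\bibitem{GH} P. Griffiths and J. Harris, \emph{Principles of Algebraic Geometry}, Wiley, New York, 1978.

\bibitem{Haz} M. Hazewinkel, Moduli and canonical forms for linear dynamical systems II: The topological case, \emph{Math. Systems Theory} 10 (1977), 363--385.

\bibitem{HK} M. Hazewinkel and R. E. Kalman, On invariants, canonical forms and moduli for linear, constant, finite dimensional, dynamical systems, in \emph{Mathematical Systems Theory}, Lecture Notes in Econom. and Math. Systems 131, Springer, Berlin, 1976, 48--60.

\bibitem{HoK} B. L. Ho and R. E. Kalman, Effective construction of linear state-variable models from input/output functions, \emph{Regelungstechnik} 14 (1966), 545--548.

\bibitem{Jak} B. Jakubczyk, Convergence of power series along vector fields and their commutators; a Cartan-K\"ahler type theorem, \emph{Ann. Polon. Math.} 74 (2000), 117--132.

\bibitem{Klee} V. L. Klee, Some topological properties of convex sets, \emph{Trans. Amer. Math. Soc.} 78 (1955), 30--45.

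\bibitem{LBR} L. Le Bruyn and M. Reineke, Canonical systems and non-commutative geometry, arXiv:math/0303304, 2003.

\bibitem{MS} J. W. Milnor and J. D. Stasheff, \emph{Characteristic Classes}, Princeton University Press, Princeton, 1974.

\bibitem{Reu} C. Reutenauer, The local realization of generating series of finite Lie rank, in \emph{Algebraic and Geometric Methods in Nonlinear Control Theory}, Reidel, Dordrecht, 1986, 33--43.

\bibitem{Seg} G. Segal, The topology of spaces of rational functions, \emph{Acta Math.} 143 (1979), 39--72.

\bibitem{Son} E. D. Sontag, A remark on bilinear systems and moduli spaces of instantons, \emph{Systems Control Lett.} 9 (1987), 361--367.

\bibitem{Sus} H. J. Sussmann, A proof of the realization theorem for convergent generating series of finite Lie rank, SYCON report, Rutgers University, 1990.

\bibitem{Yos} K. Yoshinaga, On a locally convex space introduced by J. S. e Silva, \emph{J. Sci. Hiroshima Univ. Ser. A} 21 (1957), 89--98.

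\end{thebibliography}

\end{document}
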